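\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm,bm,fullpage}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\crit}{crit}
\DeclareMathOperator{\sign}{sign}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\bi}{{\bm{i}}}
\newcommand{\e}{{\bm{e}}}

\begin{document}

\title{Regression with high-dimensional exchangeable arrays\\ at the full-sample rate}
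\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Known error bounds for high-dimensional regression with an exchangeable array are those of an independent sample of size $n$, the number of clusters in the shortest direction, although the number $N$ of cells is of order $n^2$ or more. We show that this loss is avoidable if the errors are strictly exogenous and the covariates have sub-Gaussian cell-level variation. For an arbitrary collection of linear models, the oracle inequality for $N$ independent observations then holds up to one additive term of order $1/n$, which does not depend on the dimension. The cluster effects in the covariates are unrestricted, and the errors need only two moments. For $s$-sparse regression the minimax squared error is of order $1/n+s\log(ep/s)/N$ rather than $s\log(p)/n$. The sharp sparsity threshold for root-$n$ confidence intervals is $s\log p\asymp N/\sqrt n$ rather than $\sqrt n$. Even least squares on the true support can miss the optimal estimation rate. Our estimators use instruments computed from the design, whose existence follows from a new maximal inequality that holds simultaneously for all clustered error distributions.
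\end{abstract}

\maketitle

\section{Introduction}

Data on bilateral trade, on products sold in many markets, and on other two-sided interactions come as arrays. Such an array has two sample sizes: the number $N$ of cells, and the much smaller number $n$ of clusters in its shortest direction. Cells that share an index are dependent, and in general a single mean can be estimated only with variance of order $1/n$. For this reason $n$ is commonly called the effective sample size.

\citet{CKS2023} brought high-dimensional methods to this setting. They proved central limit theorems and bootstrap validity for separately and jointly exchangeable arrays. They also showed that, under separate exchangeability, the Lasso with a bootstrap penalty estimates an $s$-sparse regression on $p$ covariates with squared error of order
\begin{equation}\label{eq:slow}
\frac{s\log p}{n}.
\end{equation}
Taken at face value, this says that a $200\times200$ array supports no richer a model than $200$ independent observations do. Whether modern regression methods can make use of the other cells depends on whether (\ref{eq:slow}) reflects the data or the estimator.

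This paper shows that, under two natural conditions, the cost $1/n$ is paid once and not once per parameter. The first condition is strict exogeneity of the errors. The second is that the covariates have some idiosyncratic variation at the cell level. Under these conditions we construct, for any collection of linear models $S$ with complexities $D_S$, an estimator satisfying
\begin{equation}\label{eq:intro}
\text{squared error}\ \lesssim\ \min_S\Big\{\text{squared approximation error of }S+\frac{\sigma^2D_S}{N}\Big\}+\frac{\sigma^2}{n}.
\end{equation}
The minimum is the classical oracle bound for $N$ independent observations, and the last term is the cost of estimating one scalar mean. The result covers separately and jointly exchangeable arrays of any order. Cluster effects may enter the covariates and the errors in any nonadditive way, and the law of the errors may depend on the design.

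For sparse regression, (\ref{eq:intro}) gives the rate $1/n+s\log(ep/s)/N$, which we show to be minimax. We also find the minimax width of simultaneous confidence intervals for all coefficients. In an $n\times n$ array, ignoring logarithms, consistent estimation extends from $s\ll n$ to $s\ll n^2$, and root-$n$ inference extends from $s\ll n^{1/2}$ to $s\lesssim n^{3/2}$. Neither condition can be dropped: without either one, no estimator improves on the $n$-sample rate.

The improvement requires a different estimator. A cluster effect in the covariates lets one shock correlate with all $p$ covariates at once, and this drives the error of least squares up to $s/n$. The cell-level part of the covariates has no such defect and would be an ideal instrument, but it is latent and we make no assumption that would allow us to estimate it. Instead, we list three of its properties that can be checked from the design alone, and use any matrix that has them. The main technical step is to prove that the cell-level part has these properties. It rests on a maximal inequality that holds, for one realization of the design, for every clustered error distribution at once.

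The general estimator involves a search over models. For sparse regression we give two polynomial-time alternatives. If the cluster effects in the covariates are additive, the fixed-effects Lasso with a penalty of the i.i.d.\ order attains $1/n+s\log(p)/N$. For general cluster effects and bounded errors, a screening algorithm attains the optimal rate up to logarithms whenever $s\lesssim n/\log^6(pn)$. This is nearly the whole range in which (\ref{eq:slow}) tends to zero.

\subsection{Relation to the literature}
The closest work is Section 4.2 of \citet{CKS2023}. \citet{ChiangSasaki2019} and \citet{Chen2025} also obtain Lasso rates governed by $n$, the latter with cluster-robust penalty weights and serially correlated time effects. Debiased machine learning for arrays is developed by \citet{CKMS2022} and \citet{ChenChiang2026}. Combined with (\ref{eq:slow}), the usual requirement of $o(n^{-1/4})$ nuisance errors amounts to $s\log p=o(\sqrt n)$. For one-way clustered panels, \citet{BCHK2016} obtain a rate between $s\log(p)/N$ and $s\log(p)/n$, according to the strength of dependence in the scores. In these bounds, dependence multiplies the complexity of the model.

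Additive costs of dependence are known in more structured problems. \citet{Yang2001} found one in nonparametric regression with an i.i.d.\ design that is independent of Gaussian errors, and \citet{CaiYuan2011} found one for the mean of discretely sampled curves. The root-$n$ rate of the dyadic density estimator of \citet{GNP2024} is a related phenomenon. \citet{LiCaiLi2022} study sparse mixed models with a known random-effects design. In our setting the design is itself clustered, the directions in which the shocks act are unknown, and the clusters overlap.

Several ingredients have precedents. The form of the oracle inequality is that of \citet{BirgeMassart2001}, and our criterion combines ideas of \citet{CandesTao2007} and \citet{GL2011}. Weights defined by convex constraints appear in \citet{JM2014} and, with a spectral norm, in \citet{AWZ2022}. A latent feasible point is used in a similar way in the semi-random model of \citet{Kelner2023}. Our maximal inequality is a counterpart for clustered multipliers of the inequalities of \citet{Mendelson2016}. Unlike the maximal inequalities for arrays in \citet{CKS2023} and \citet{ChenChiang2026}, it separates the cluster size from the complexity of the index set.

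\subsection{Notations and organization}
We write $\|\cdot\|$, $\|\cdot\|_1$, and $\|\cdot\|_\infty$ for the usual vector norms, $\|\cdot\|_0$ for the number of nonzero coordinates, and $\|\cdot\|_F$ and $\|\cdot\|_{op}$ for the Frobenius and operator norms. The orthogonal projection onto a subspace $E$ is $P_E$, and $\odot$ is the coordinatewise product. The sub-Gaussian norm is $\|\xi\|_{\psi_2}=\inf\{t>0:\E[e^{\xi^2/t^2}]\le2\}$. Unless stated otherwise, $C$ and $c_0$ denote sufficiently large and sufficiently small positive constants that depend only on the parameters $K$ and $\kappa$ introduced below. Their values may change between occurrences, and $\lesssim$ and $\asymp$ hide constants of the same kind.

Section \ref{sec:main} contains the oracle inequality, and Section \ref{sec:app} applies it to sparse regression. Proofs are collected in the Appendix, starting with the maximal inequalities.

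\section{Regression with exchangeable arrays}\label{sec:main}

Fix $K\ge2$. We treat two layouts together. In each, a cell $\bi$ has one \emph{label} $c(\bi,\e)$ for every $\e\in\{0,1\}^K\setminus\{\bm0\}$.
\begin{itemize}
\item \emph{Separately exchangeable arrays.} The index set is $\calI=\prod_{k=1}^K\{1,\dots,N_k\}$, ordered so that $n=N_1=\min_kN_k$. The labels are $c(\bi,\e)=\bi\odot\e$.
\item \emph{Jointly exchangeable arrays.} The index set is $\calI=\{\bi:1\le i_1<\dots<i_K\le n\}$, and the labels are $c(\bi,\e)=\{i_k:e_k=1\}$. From a directed array we use only these cells.
\end{itemize}
Let $N=|\calI|$ and assume $n\ge2K$. Let $\calC$ be the set of all labels, and let the \emph{cluster} $I_c$ be the set of cells that have the label $c$. With $m=KN/n$ and $L=2^K-1$, elementary counting gives $m\ge n-1$ and
\begin{equation}\label{eq:clusters}
\max_{c\in\calC}|I_c|\le m,\qquad \log|\calC|\le m,\qquad\text{each cell lies in at most $L$ clusters.}
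\end{equation}

Let $U=(U_c)_{c\in\calC}$ and $V=(V_c)_{c\in\calC}$ be independent families of i.i.d.\ uniform variables. We observe $(Y_\bi,X_\bi)\in\R\times\R^p$ for $\bi\in\calI$, where $p\ge2$. The data have the Aldous--Hoover form
\begin{equation}\label{eq:model}
Y_\bi=f_\bi+\varepsilon_\bi,\qquad (X_\bi,f_\bi)=\mathfrak g\big((U_{c(\bi,\e)})_{\e}\big),\qquad \varepsilon_\bi=\mathfrak h\big((U_{c(\bi,\e)},V_{c(\bi,\e)})_{\e}\big)
\end{equation}
for unknown measurable maps $\mathfrak g$ and $\mathfrak h$. We write $Y,f,\varepsilon\in\R^N$ for the stacked vectors and $X$ for the $N\times p$ matrix with rows $X_\bi^T$, and similarly for other arrays.

Our first condition is strict exogeneity with a finite variance:
\begin{equation}\label{eq:exo}
\E[\varepsilon_\bi\mid U]=0\quad\text{and}\quad\E[\varepsilon_\bi^2]\le\sigma^2.
\end{equation}
Our second condition is cell-level variation. It requires a $\sigma$-field $\calG$ and a decomposition $X_\bi=G_\bi+W_\bi$ in which the $G_\bi$ are $\calG$-measurable and, conditionally on $\calG$,
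\begin{equation}\label{eq:var}
\begin{gathered}
\text{the $W_\bi$ are independent and centered,}\\
\E[(\theta^TW_\bi)^2]\ge\|\theta\|^2\quad\text{and}\quad\|\theta^TW_\bi\|_{\psi_2}\le\kappa\|\theta\|\quad\text{for all }\theta\in\R^p.
\end{gathered}
\end{equation}

\begin{remark}[On the two conditions]
For $K=2$, the natural choice of $\calG$ is generated by the row and column variables in $U$. Condition (\ref{eq:var}) then asks that the covariates keep a nonsingular sub-Gaussian law once the row and column effects are fixed. The lower bound of one is a choice of scale. No assumption is made on $G$, not even integrability, and the estimators use neither $G$ nor $W$.

Condition (\ref{eq:exo}) allows additive and interactive random effects, random slopes on any function of the covariates, and arbitrary heteroskedasticity. It is stronger than the cellwise condition $\E[\varepsilon_\bi\mid X_\bi]=0$ of the kind used by \citet{CKS2023}. Proposition \ref{prop:necessary} shows that this difference determines the rate.
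\end{remark}

To accommodate fixed effects, let $Q$ be a known nonrandom orthogonal projection on $\R^N$ of rank at least $N/2$. The reader may take $Q=I$. If $Q$ is the within transformation, then $f$ may contain arbitrary additive cluster effects, including those of cluster-level covariates.

Let $\calS$ be a finite collection of subspaces of $\R^p$, with complexities $D_S$ such that
\[
D_S\ge\dim S\quad\text{and}\quad\sum_{S\in\calS}e^{-D_S}\le1 .
\]
Put $d_S=D_S+m$. For a pair $(S,S')\in\calS^2$ we write $E=S+S'$ and $d_E=d_S+d_{S'}$. Sums and maxima over $E$ run over such pairs. Define the seminorm
\[
\|x\|_\calS=\max_E\frac{\|P_Ex\|}{\sqrt{d_E}},\qquad x\in\R^p .
\]

\subsection{Admissible instruments}
Let $(\eta_c)_{c\in\calC}$ be independent Rademacher variables, and let $\E_\eta$ denote expectation over them alone.

\begin{definition}[Admissible instrument]
An $N\times p$ matrix $Z$ with $QZ=Z$ is $A$-admissible if, for all $E$ and all $\theta\in E$,
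\begin{align}
\|Z\theta\|&\le A\sqrt N\|\theta\|,\label{eq:Z1}\\
\|P_E(Z^TX-NI)\theta\|&\le A\sqrt{d_E}\,\big(\sqrt N\|\theta\|+\|QX\theta\|\big),\label{eq:Z2}
\end{align}
and, for all families of vectors $v_c\in\R^N$ with $v_c$ supported in $I_c$,
\begin{equation}\label{eq:Z3}
\E_\eta\Big[\Big\|Z^T\sum_{c\in\calC}\eta_cv_c\Big\|_\calS^2\Big]\le A^2\sum_{c\in\calC}\|v_c\|^2 .
\end{equation}
\end{definition}

These constraints are closed and convex in $Z$, and they involve the data only through $X$. The zero matrix is $\sqrt N$-admissible. From now on, $A$ is the smallest number in $\{1,2,4,\dots\}$ for which an $A$-admissible matrix exists, and $Z$ is the $A$-admissible matrix of least Frobenius norm.

\begin{theorem}[Existence of a good instrument]\label{thm:exist}
Suppose that Condition (\ref{eq:var}) holds and $\max_Sd_S\le N$. There is a constant $A_0$, depending only on $K$ and $\kappa$, such that $\Prob(A\le A_0)\ge1-Ce^{-n}$.
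\end{theorem}

\subsection{Oracle inequality}
Put $\rho_S=A\sqrt{d_S/N}$, and for $y\in\R^N$ let
\[
F_{S,S'}(y)=\frac{\|P_{S+S'}Z^Ty\|}{N}+(\rho_S+\rho_{S'})\frac{\|Qy\|}{\sqrt N}.
\]
Given $\tau\ge0$, let $(\hat S,\hat\beta)$ minimize
\begin{equation}\label{eq:crit}
\crit(S,b)=\max_{S'\in\calS}\big\{F_{S,S'}(Y-Xb)-2\tau\rho_{S'}\big\}+2\tau\rho_S
\end{equation}
over $S\in\calS$ and $b\in S$. If $\max_S\rho_S>1/4$, set $\hat\beta=0$ instead. The following is our main result.

\begin{theorem}[Oracle inequality at the full-sample rate]\label{thm:oracle}
Suppose that Conditions (\ref{eq:exo}) and (\ref{eq:var}) hold, $n\ge C$, and $\max_SD_S\le c_0N$.
\begin{enumerate}
\item[(i)] Let $\alpha\in(0,1)$ and $\tau=(2K+5)\sigma/\sqrt\alpha$. With probability at least $1-\alpha-Ce^{-n}$, for all $S\in\calS$ and all $b\in S$,
\[
\|\hat\beta-b\|^2\le C\left\{\frac{\|Q(f-Xb)\|^2}{N}+\frac{\sigma^2}{\alpha}\Big(\frac{D_S}{N}+\frac1n\Big)\right\}.
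\]
\item[(ii)] If all $D_S$ equal a common value $D$, then $\hat\beta$ does not depend on $\tau$. In this case, for all $b\in\bigcup_{S\in\calS}S$,
\[
\E\big[\|\hat\beta-b\|^2\,1\{A\le A_0\}\big]\le C\left\{\frac{\E[\|Q(f-Xb)\|^2]}{N}+\sigma^2\Big(\frac DN+\frac1n\Big)\right\}.
\]
\end{enumerate}
\end{theorem}

\begin{example}[Approximately sparse and smooth coefficients]\label{ex:approx}
Let $f=X\beta$, and let $\sigma$ and the eigenvalues of $\E[X_\bi X_\bi^T]$ be bounded. Then $\|\hat\beta-\beta\|^2$ also controls the prediction error at a new cell. Fix a confidence level.

First take the coordinate subspaces $\R^J$, $J\neq\emptyset$, with $D_J=2|J|\log(ep/|J|)\le c_0N$. The estimator then adapts to unknown sparsity. If only $\|\beta\|_1\le1$ is known and $\log p=o(N)$, its squared error is at most of order $1/n+\sqrt{\log(p)/N}$. In an $n\times n$ array this is within a factor $\sqrt{\log p}$ of the rate for a scalar mean.

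Next take the spans of the first $k\le c_0N$ coordinates, with $D_k=k$. If $\sum_{j>k}\beta_j^2\le k^{-2r}$ for all $k$ and some unknown $r>0$, the squared error is at most of order $1/n+N^{-2r/(2r+1)}$. The whole vector is then estimated at the root-$n$ rate as soon as $r\ge1/2$.
\end{example}

\begin{remark}[Other dependence structures]
The proofs of Theorems \ref{thm:exist} and \ref{thm:oracle} use the layout only through (\ref{eq:clusters}), and they allow $\mathfrak g$ and $\mathfrak h$ to depend on $\bi$. They therefore cover unbalanced arrays, missing cells, and one-way clustering. In that generality, $1/n$ is replaced by $m/N$ and $e^{-n}$ by $e^{-m}$, and the constants depend on $L$ in place of $K$.
\end{remark}

\section{Applications}\label{sec:app}

Fix $\kappa\ge K+1$ and $1\le s\le p/4$. Let $\calP(s)$ be the set of models (\ref{eq:model}) that satisfy Conditions (\ref{eq:exo}) and (\ref{eq:var}) together with
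\[
f=X\beta,\qquad\|\beta\|_0\le s,\qquad\|\E[X_\bi X_\bi^T]\|_{op}\le\kappa^2 .
\]
For a class $\calP$, let $r_2(\calP)$ be the infimum of those $r$ for which some estimator $\check\beta$ satisfies $\sup_{\calP}\Prob(\|\check\beta-\beta\|>r)\le1/10$. Define $r_\infty(\calP)$ in the same way with $\|\cdot\|_\infty$. We take $Q=I$ except in Proposition \ref{prop:lasso}.

\subsection{Minimax rate for sparse regression}

\begin{theorem}[Minimax rate]\label{thm:minimax}
If $n\ge C$ and $s\log(ep/s)\le c_0N$, then
\[
r_2^2(\calP(s))\asymp\sigma^2\Big(\frac1n+\frac{s\log(ep/s)}{N}\Big).
\]
\end{theorem}

\begin{proposition}[Both conditions are needed]\label{prop:necessary}
Let $\calP'$ be obtained from $\calP(s)$ by one of the following changes:
\begin{enumerate}
\item[(i)] $\E[\varepsilon_\bi\mid U]=0$ is replaced by $\E[\varepsilon_\bi\mid X_\bi]=0$; or
\item[(ii)] Condition (\ref{eq:var}) is replaced by $X_\bi\sim N(0,I)$.
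\end{enumerate}
Then $r_2^2(\calP')\gtrsim\sigma^2\min\{1,s\log(ep/s)/n\}$.
\end{proposition}

Thus strict exogeneity changes the rate itself, by a factor that can be as large as $N/n$. The next example shows that least squares does not realize this gain.

\begin{example}[Least squares on the true support is not optimal]\label{ex:ols}
Consider an $n\times n$ array and restrict attention to the $s\le n$ relevant covariates. Let
\[
X_{ij}=\chi_jH_i+W_{ij},\qquad\varepsilon_{ij}=\sigma\zeta_i\chi_j,
\]
where $H_i,W_{ij}\sim N(0,I_s)$, the variables $\zeta_i$ and $\chi_j$ are Rademacher, and all are independent. The $\zeta_i$ are functions of $V$ and the rest are functions of $U$, so both conditions hold. With probability tending to one, $\|X\|_{op}\lesssim n$ and
\[
\E[\|X^T\varepsilon\|^2\mid U]=\sigma^2\sum_{i=1}^n\Big\|nH_i+\sum_{j=1}^n\chi_jW_{ij}\Big\|^2\ge\frac{\sigma^2n^3s}{2}.
\]
The least squares error has norm at least $\|X^T\varepsilon\|/\|X\|_{op}^2$. Its conditional mean square is therefore at least of order $\sigma^2s/n$, whereas Theorem \ref{thm:oracle} gives $\sigma^2/n$. The gain does not come from degeneracy of the least squares score, whose row projection $\sigma\zeta_iH_i$ has variance $\sigma^2$ in every coordinate.
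\end{example}

\subsection{Simultaneous confidence intervals}
Take two disjoint sets of $\lfloor N_k/2\rfloor$ indices in each direction, or two disjoint sets of $\lfloor n/2\rfloor$ nodes in the jointly exchangeable case. This gives two independent diagonal subarrays, each with $N_*\asymp N$ cells.

On the first subarray, compute $\hat\beta$ from the $s$-dimensional coordinate subspaces with $D=s\log(ep/s)$. On the second, with data $(Y_*,X_*)$ and errors $\varepsilon_*$, compute the instrument $Z_*$ for the subspaces $\R^J$, $1\le|J|\le s+1$, with $D_J=2|J|\log(ep/|J|)$. Define
\[
\tilde\beta=\hat\beta+N_*^{-1}Z_*^T(Y_*-X_*\hat\beta),\qquad \Delta=\frac1{\sqrt n}+\sqrt{\frac{\log p}{N}}+\frac{s\log p}{N}.
\]

\begin{theorem}[Simultaneous confidence intervals]\label{thm:band}
Let $n\ge C$, $s\log p\le c_0N$, and $\alpha\in(0,1)$. For every model in $\calP(s)$, with probability at least $1-\alpha-Ce^{-n/2}$,
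\[
\Big\|\tilde\beta-\beta-\frac{Z_*^T\varepsilon_*}{N_*}\Big\|_\infty\le\frac{C\sigma}{\alpha}\Big(\frac1n+\frac{s\log p}{N}\Big)\qquad\text{and}\qquad\beta\in\prod_{j=1}^p\Big[\tilde\beta_j\pm\frac{C\sigma\Delta}{\alpha}\Big].
\]
If also $s\le c_0p^\gamma$ for some $\gamma<1/2$, then $r_\infty(\calP(s))\asymp\sigma\Delta$, with constants that may depend on $\gamma$ as well.
\end{theorem}

In the latter range, simultaneous intervals of width $O(n^{-1/2})$ exist if and only if $\log p\lesssim N/n$ and $s\log p\lesssim N/\sqrt n$. Their width then carries no factor $\sqrt{\log p}$, and no sparsity of the inverse covariance matrix is required.

\subsection{Polynomial-time estimators}
If $Q$ removes the cluster effects from the covariates, no search for an instrument is needed. This happens when $G_{ij}$ is the sum of a row effect and a column effect and $Q$ is the two-way within transformation. The errors may still be nonadditive.

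\begin{proposition}[Lasso with an i.i.d.\ penalty level]\label{prop:lasso}
Suppose that Conditions (\ref{eq:exo}) and (\ref{eq:var}) hold, $QG=0$, and $Qf=QX\beta$ with $\|\beta\|_0\le s$. Let $n\ge C$, $s\log p\le c_0N$, and $\lambda\ge C\sigma\sqrt{\log(p)/(\alpha N)}$. With probability at least $1-\alpha-Ce^{-n}$, every minimizer $\hat\beta^\lambda$ of $N^{-1}\|Q(Y-Xb)\|^2+\lambda\|b\|_1$ satisfies
\[
\|\hat\beta^\lambda-\beta\|^2\le C\lambda^2\Big(s+\frac{N}{n\log p}\Big).
\]
\end{proposition}

At the smallest permitted $\lambda$, the bound has order $\sigma^2\alpha^{-1}(1/n+s\log(p)/N)$. The bootstrap penalty of \citet{CKS2023} is chosen to dominate every coordinate of the score, and so it has order at least $n^{-1/2}$ when one coordinate is nondegenerate. The penalty here need not dominate the score. The coordinates that exceed it have total squared size $O_P(1/n)$.

For general $G$ we use a screening algorithm. It needs only a two-way subarray of side $n'=\lfloor n/K\rfloor$. This consists of the cells $(i,j,\dots,j)$ in the separately exchangeable case and $(i,n'+j,\dots,(K-1)n'+j)$ in the jointly exchangeable case, for $1\le i,j\le n'$. Put
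\[
\Lambda=\log(pn),\qquad q=\lceil768\Lambda\rceil,\qquad B=\lceil\log_2n\rceil\big(q\lceil\log_2p\rceil+1\big),\qquad n_0=\lfloor n'/B\rfloor,
\]
and take $B$ disjoint $n_0\times n_0$ blocks along the diagonal of the subarray.

A \emph{query} takes a set $T\subset\{1,\dots,p\}$, a vector $b\in\R^p$, and an unused block with data $(Y,X)$. It minimizes $a\ge1$, up to a factor of two, over $n_0^2\times|T|$ matrices $Z$ subject to
\begin{equation}\label{eq:sdp}
\max_{j\in T,\,k\le p}\Big|\frac{(Z^TX)_{jk}}{n_0^2}-1\{j=k\}\Big|\le\frac a{n_0},\qquad\max_{\bi,j}|Z_{\bi j}|\le a,\qquad\max_I\|Z_I\|_{op}\le a\sqrt{n_0+|T|}.
\end{equation}
Here $I$ runs over the $2n_0$ rows and columns of the block, and $Z_I$ is the part of $Z$ indexed by the cells in $I$. This is a semidefinite program. The query returns $g=n_0^{-2}Z^T(Y-Xb)\in\R^T$.

Start from $b=0$ and repeat the following two steps $\lceil\log_2n\rceil$ times.
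\begin{enumerate}
\item Set $T=\{1,\dots,p\}$. While $|T|>n_0$, run $q$ queries at $(T,b)$, with outputs $g^{(1)},\dots,g^{(q)}$, and keep the $\lfloor|T|/2\rfloor$ coordinates with the largest values of $\max_l|g_j^{(l)}|$.
\item Run one more query at $(T,b)$ and extend its output $g$ by zeros. Replace $b$ by a best $s$-sparse approximation of $b+g$.
\end{enumerate}

\begin{theorem}[Near-optimal rate in polynomial time]\label{thm:poly}
Consider a model in $\calP(s)$ with $|\varepsilon_\bi|\le\sigma$, in which each coordinate of $X_\bi$ has $\psi_2$-norm at most $\kappa$. If $s\Lambda^6\le c_0n$, then with probability at least $1-C/\Lambda$ the final vector $b$ satisfies
\[
\|b-\beta\|\le\frac{C\sigma\Lambda^5}{\sqrt n}+\frac{\|\beta\|}{n}.
\]
\end{theorem}

The lower bound $\sigma/\sqrt n$ in Theorem \ref{thm:minimax} is proved within this smaller class. Hence the rate is optimal up to the logarithmic factor when $\|\beta\|\le\sigma\sqrt n$.

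\section{Summary}

Under strict exogeneity and cell-level variation, model complexity in an exchangeable array is divided by the number of cells. The number of clusters enters only through a dimension-free term. We have derived the resulting minimax rates for sparse estimation and for simultaneous confidence intervals.

Two questions remain open. We do not know whether the optimal rate is attainable in polynomial time when $s\gg n$ and the cluster effects in the covariates are nonadditive. Also, our intervals have the optimal order but conservative constants that involve $\sigma$ and $\kappa$, and we have not shown that a bootstrap calibrates them exactly.

\appendix
\section*{Appendix}

\section{Maximal inequalities for clustered multipliers}\label{sec:max}

In this section, $(I_c)_{c\in\calC}$ is any family of nonempty sets of cells satisfying (\ref{eq:clusters}), and all constants are universal. For a compact symmetric set $\calT\subset\R^p$ and $g\sim N(0,I_p)$, put
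\[
h(x)=\max_{\theta\in\calT}\theta^Tx,\qquad w=\E[h(g)],\qquad R=\max_{\theta\in\calT}\|\theta\|.
\]
Call a random $N\times p$ matrix $W$ \emph{$\kappa$-sub-Gaussian} if $\|\tr(M^TW)\|_{\psi_2}\le\kappa\|M\|_F$ for all $N\times p$ matrices $M$.

\begin{theorem}\label{thm:max}
Let $W$ be $\kappa$-sub-Gaussian. With probability at least $1-2e^{-m}$, simultaneously for all families $(v_c)_{c\in\calC}$ with $v_c$ supported in $I_c$,
\[
\Big(\E_\eta\Big[h\Big(W^T\sum_c\eta_cv_c\Big)^2\Big]\Big)^{1/2}\le C\kappa\sqrt L\,\big(w+R\sqrt m\big)\Big(\sum_c\|v_c\|^2\Big)^{1/2}.
\]
\end{theorem}

The vectors $v_c$ may be chosen after seeing $W$. Even so, $\sqrt m$ multiplies only the radius $R$ and not the width $w$.

\begin{proof}
By the Kahane--Khintchine inequality, it suffices to bound the first moment in $\eta$. Let $J=|\calC|$.

\underline{Step 1}. We write this moment as a supremum of linear functionals of $W$. Fix $a\in[0,\infty)^J$. Let $\mathcal U$ be the set of tuples $(u_1,\dots,u_J)$ of unit vectors in $\R^N$ such that each $u_t$ is supported in $I_{\pi(t)}$, for some bijection $\pi:\{1,\dots,J\}\to\calC$. Let $\Theta$ be the set of tuples $(\theta_1,\dots,\theta_J)$ of the form $\theta_t=\E_\eta[\eta_t\vartheta(\eta)]$, where $\vartheta$ is any map from $\{-1,1\}^J$ to $\calT$. Maximizing separately for each sign vector gives
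\begin{equation}\label{eq:linear}
\sup_{u\in\mathcal U}\E_\eta\Big[h\Big(W^T\sum_t\eta_ta_tu_t\Big)\Big]=\sup_{M\in\calM}\tr(M^TW),
\end{equation}
where $\calM=\{\sum_ta_tu_t\theta_t^T:u\in\mathcal U,\ \theta\in\Theta\}$. The $\eta_t$ are orthonormal, so Bessel's inequality yields
\begin{equation}\label{eq:bessel}
\sum_t\|\theta_t\|^2\le\E_\eta[\|\vartheta(\eta)\|^2]\le R^2 .
\end{equation}
Each row of $M\in\calM$ receives at most $L$ nonzero terms. Hence $\|M\|_F^2\le L\sum_ta_t^2\|\theta_t\|^2\le L\|a\|^2R^2$.

\underline{Step 2}. We bound the Gaussian width of $\calM$ by applying the comparison behind Chevet's inequality \citep{Gordon1985} to each cluster. For unit vectors $u,\bar u$ and arbitrary $\theta,\bar\theta$,
\[
\|u\theta^T-\bar u\bar\theta^T\|_F^2\le\|\theta-\bar\theta\|^2+\big\|\,\|\theta\|u-\|\bar\theta\|\bar u\,\big\|^2 .
\]
Indeed, the right side exceeds the left by $(\|\theta\|-\|\bar\theta\|)^2+2(\|\theta\|\|\bar\theta\|-\theta^T\bar\theta)(1-u^T\bar u)\ge0$. Consider $M,\bar M\in\calM$, built from bijections $\pi$ and $\bar\pi$. Every cell lies in at most $2L$ of the sets $I_{\pi(t)}\cup I_{\bar\pi(t)}$, so
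\[
\|M-\bar M\|_F^2\le2L\sum_ta_t^2\Big(\|\theta_t-\bar\theta_t\|^2+\big\|\,\|\theta_t\|u_t-\|\bar\theta_t\|\bar u_t\,\big\|^2\Big).
\]
Let $g_t\sim N(0,I_p)$ and $g_t'\sim N(0,I_N)$ be independent. By the Sudakov--Fernique inequality, the Gaussian width of $\calM$ is at most
\[
\sqrt{2L}\;\E\Big[\sup_{u,\theta}\Big\{\sum_ta_t\,g_t^T\theta_t+\sum_ta_t\|\theta_t\|\,u_t^Tg_t'\Big\}\Big].
\]
The first sum equals $\E_\eta[\vartheta(\eta)^T\sum_ta_t\eta_tg_t]$. It is thus at most $\E_\eta[h(\sum_ta_t\eta_tg_t)]$, which has expectation $\|a\|w$. By (\ref{eq:bessel}), the second sum is at most $R(\sum_ta_t^2\zeta_t^2)^{1/2}$, where $\zeta_t=\max_c\|(g'_t)_{I_c}\|$. Gaussian concentration and (\ref{eq:clusters}) give $\Prob(\zeta_t>\sqrt m+x)\le e^{m-x^2/2}$, so $\E[\zeta_t^2]\le Cm$. The width of $\calM$ is therefore at most $C\sqrt L\|a\|(w+R\sqrt m)$.

Since $\calM$ is symmetric, Lemma \ref{lem:talagrand} applies. With probability at least $1-2e^{-x^2}$, the quantity (\ref{eq:linear}) is at most
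\begin{equation}\label{eq:fixed}
C\kappa\sqrt L\,\|a\|\,\big(w+R\sqrt m+Rx\big).
\end{equation}

\underline{Step 3}. We show that a small number of vectors $a$ suffice. Normalize so that $\sum_c\|v_c\|^2=1$, and let $b_1\ge\dots\ge b_J$ be the ordered norms $\|v_c\|$. Put $\ell=\lfloor\log_2J\rfloor+1$ and $k_l=\lceil\ell2^lb_{2^l}^2\rceil$ for $0\le l<\ell$. By monotonicity, $\sum_l2^lb_{2^l}^2\le2$, and so $\sum_lk_l\le3\ell$. Define $a_t^2=k_l/(\ell2^l)$ for $2^l\le t<2^{l+1}$, $t\le J$. Then $a_t\ge b_t$ for all $t$, and $\|a\|^2\le3$.

By the contraction principle, $\E_\eta[h(W^T\sum_c\eta_cv_c)]$ is at most (\ref{eq:linear}) for this $a$. At most $\binom{4\ell}{\ell}\le16^\ell$ vectors $a$ arise in this way, and $\ell\le Cm$. A union bound in (\ref{eq:fixed}) with $x^2=m+\ell\log16$ completes the proof.
\end{proof}

The next lemma passes from random signs to arbitrary clustered errors. It treats all orders of the Hoeffding decomposition at once, by decoupling over a random subset of the labels \citep[cf.][]{dlPG1999}. The integral representation is in the spirit of \citet{IvHV2020}.

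\begin{lemma}[Symmetrization]\label{lem:sym}
Let $\phi$ be a seminorm on $\R^N$ such that $\E_\eta[\phi(\sum_c\eta_cv_c)^2]\le A^2\sum_c\|v_c\|^2$ whenever each $v_c$ is supported in $I_c$. Let $(V_c)_{c\in\calC}$ be independent. Let $\varepsilon$ be a centered, square-integrable vector in which each $\varepsilon_\bi$ is a function of $(V_c:\bi\in I_c)$. Then
\[
\big(\E[\phi(\varepsilon)^2]\big)^{1/2}\le2(2+\log L)\,A\,\big(\E[\|\varepsilon\|^2]\big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Write the Hoeffding decomposition as $\varepsilon=\sum_{\emptyset\ne B\subset\calC}\varepsilon_B$. The terms are orthogonal. Each $\varepsilon_B$ is a function of $(V_c)_{c\in B}$ and integrates to zero in each of these variables. It is supported in $\bigcap_{c\in B}I_c$, so it vanishes if $|B|>L$.

For $\mathcal A\subset\calC$ and $c\in\mathcal A$, let $\Delta_c=\sum_{B:B\cap\mathcal A=\{c\}}\varepsilon_B$, and put $H_{\mathcal A}=\sum_{c\in\mathcal A}\Delta_c$. Given $(V_c)_{c\notin\mathcal A}$, the $\Delta_c$ are independent and centered, and $\Delta_c$ is supported in $I_c$. The usual symmetrization inequality and the hypothesis give
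\[
\E[\phi(H_{\mathcal A})^2]\le4A^2\sum_{c\in\mathcal A}\E[\|\Delta_c\|^2]=4A^2\sum_{B:|B\cap\mathcal A|=1}\E[\|\varepsilon_B\|^2].
\]
Now let $\mathcal A$ contain each label independently with probability $t$, and let $\E_t$ average over $\mathcal A$. For $1\le|B|\le L$, the event $|B\cap\mathcal A|=1$ has probability $|B|t(1-t)^{|B|-1}\le\min\{1,Lt\}$. Since $\int_0^1|B|(1-t)^{|B|-1}dt=1$, we have
\[
\varepsilon=\int_0^1\E_t[H_{\mathcal A}]\,\frac{dt}t .
\]
By the inequalities of Minkowski and Jensen,
\[
\big(\E[\phi(\varepsilon)^2]\big)^{1/2}\le2A\big(\E[\|\varepsilon\|^2]\big)^{1/2}\int_0^1\min\{1,\sqrt{Lt}\}\frac{dt}{t}.
\]
The last integral equals $2+\log L$.
\end{proof}

\section{Proofs for Section \ref{sec:main}}

\subsection{Proof of Theorem \ref{thm:exist}}
We argue conditionally on $\calG$. Let
\[
\Gamma=\frac1N\E[W^TQW]=\frac1N\sum_\bi Q_{\bi\bi}\E[W_\bi W_\bi^T].
\]
Since $\tr Q\ge N/2$, all eigenvalues of $\Gamma$ are at least $1/2$. We show that $Z^\circ=QW\Gamma^{-1}$ is $C$-admissible with the stated probability. By independence of its rows, $W$ is $C$-sub-Gaussian. So is $Z^\circ$, because $\|QM\Gamma^{-1}\|_F\le2\|M\|_F$. All union bounds over pairs use $\sum_Ee^{-d_E}\le e^{-2m}$.

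\underline{Step 1}. We verify (\ref{eq:Z3}). Let $\calT=\bigcup_E\{\theta\in E:\|\theta\|\le d_E^{-1/2}\}$, so that $h=\|\cdot\|_\calS$ and $R\le m^{-1/2}$. Since $\dim E\le d_E$, Gaussian concentration gives
\[
\Prob\big(\|P_Eg\|>\sqrt{d_E}+\sqrt{2d_E+2t}\big)\le e^{-d_E-t}.
\]
Hence $\Prob(\|g\|_\calS>1+\sqrt{2+2t})\le e^{-t}$, and $w\le C$. Theorem \ref{thm:max} yields (\ref{eq:Z3}) for $Z^\circ$ with probability at least $1-2e^{-m}$.

\underline{Step 2}. Apply (\ref{eq:opnorm}) with $x^2=d_E\le2N$ and the subspaces $E$ and $\R^N$. With probability at least $1-Ce^{-2m}$,
\begin{equation}\label{eq:upper}
\|Z^\circ\theta\|+\|W\theta\|\le C\sqrt N\|\theta\|\quad\text{for all $E$ and }\theta\in E .
\end{equation}
This contains (\ref{eq:Z1}).

\underline{Step 3}. To verify (\ref{eq:Z2}), write
\[
(Z^\circ)^TX-NI=(Z^\circ)^TQG+\Gamma^{-1}(W^TQW-N\Gamma).
\]
Whatever the size of $G$, the image of $E$ under $QG$ is a fixed subspace of dimension at most $d_E$. By (\ref{eq:opnorm}) and (\ref{eq:upper}), with probability at least $1-Ce^{-2m}$, for all $E$ and $\theta\in E$,
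\[
\|P_E(Z^\circ)^TQG\theta\|\le C\sqrt{d_E}\,\|QG\theta\|\le C\sqrt{d_E}\,\big(\|QX\theta\|+\sqrt N\|\theta\|\big).
\]
For the other term, fix a unit vector $\theta$. The entries of $W\theta$ are independent, centered, and sub-Gaussian. By Lemma \ref{lem:HW}, $|\theta^T(W^TQW-N\Gamma)\theta|\le C(\sqrt{Nt}+t)$ with probability at least $1-2e^{-t}$. Now let $1\le d\le2N$, and let $E'$ be a subspace of dimension at most $2d$. Its unit sphere has a $1/4$-net of size at most $9^{2d}$. A union bound over this net gives
\begin{equation}\label{eq:quad}
\Prob\Big(\|P_{E'}(W^TQW-N\Gamma)P_{E'}\|_{op}>C\sqrt{Nd}\Big)\le2e^{-d}.
\end{equation}
Take $E'=E+\Gamma^{-1}E$ and $d=d_E$. With probability at least $1-2e^{-2m}$, we get $\|P_E\Gamma^{-1}(W^TQW-N\Gamma)\theta\|\le C\sqrt{Nd_E}\|\theta\|$ for all $E$ and $\theta\in E$. This proves (\ref{eq:Z2}). Since $m\ge n-1$, the theorem follows. \qed

\subsection{Proof of Theorem \ref{thm:oracle}}

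\underline{Step 1}. We control the noise. Both $A$ and $Z$ are functions of $X$, hence of $U$. By Condition (\ref{eq:exo}) and (\ref{eq:Z3}), Lemma \ref{lem:sym} applies conditionally on $U$ with $\phi(y)=\|Z^Ty\|_\calS$. Define
\[
\omega=\max\Big\{\frac{\|\varepsilon\|}{\sqrt N},\ \frac{\|Z^T\varepsilon\|_\calS}{A\sqrt N}\Big\}.
\]
Since $\log L\le K$, we obtain
\begin{equation}\label{eq:omega}
\E[\omega^2]\le\{1+4(2+K)^2\}\sigma^2\le(2K+5)^2\sigma^2 .
\end{equation}

\underline{Step 2}. The rest is deterministic. Suppose that $A\le A_0$. Since $d_S/N=D_S/N+K/n$, the hypotheses give $\max_S\rho_S\le1/4$. Each $F_{S,S'}=F_{S',S}$ is a seminorm, and $A\sqrt{d_E/N}\le\rho_S+\rho_{S'}\le1/2$. For $\theta\in S+S'$, (\ref{eq:Z2}) gives $\|\theta\|\le F_{S,S'}(X\theta)+\|\theta\|/2$, that is,
\begin{equation}\label{eq:ident}
\|\theta\|\le2F_{S,S'}(X\theta).
\end{equation}
In particular, $\crit(S,\cdot)$ is coercive on $S$, so a minimizer exists. The definition of $\omega$, together with (\ref{eq:Z1}) and $Z=QZ$, gives
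\[
F_{S,S'}(\varepsilon)\le2\omega(\rho_S+\rho_{S'}),\qquad F_{S,S'}(y)\le(A+1)\frac{\|Qy\|}{\sqrt N}\quad\text{for all }y\in\R^N.
\]
If $\tau\ge\omega$, it follows that, for all $S\in\calS$ and $b\in S$,
\[
\crit(S,b)\le(A+1)\frac{\|Q(f-Xb)\|}{\sqrt N}+4\tau\rho_S .
\]
Taking $S'=S$ in $\crit(\hat S,\hat\beta)$ and $S'=\hat S$ in $\crit(S,b)$, the penalties cancel in the sum. Thus, by (\ref{eq:ident}),
\begin{equation}\label{eq:det}
\begin{split}
\|\hat\beta-b\|&\le2F_{\hat S,S}(Y-X\hat\beta)+2F_{S,\hat S}(Y-Xb)\le2\crit(\hat S,\hat\beta)+2\crit(S,b)\\
&\le4\crit(S,b)\le4(A_0+1)\frac{\|Q(f-Xb)\|}{\sqrt N}+16A_0\tau\sqrt{\frac{D_S}N+\frac Kn}.
\end{split}
\end{equation}

\underline{Step 3}. In part (i), $\Prob(\omega>\tau)\le\alpha$ by (\ref{eq:omega}), and Theorem \ref{thm:exist} bounds $\Prob(A>A_0)$. In part (ii), all $\rho_S$ are equal, so $\tau$ cancels from (\ref{eq:crit}). We may then use (\ref{eq:det}) with $\tau=\omega$, square it, and take expectations. \qed

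\section{Proofs for Section \ref{sec:app}}

\subsection{Proof of Theorem \ref{thm:minimax}}
For the upper bound, apply Theorem \ref{thm:oracle}(ii) to the $s$-dimensional coordinate subspaces, with $D=s\log(ep/s)$ and $b=\beta$. Then use Theorem \ref{thm:exist} and Markov's inequality.

For the lower bound, note first that $\calP(s)$ contains the model with i.i.d.\ $X_\bi\sim N(0,I)$ and independent $N(0,\sigma^2)$ errors. There, the Kullback--Leibler divergence from $\beta$ to $0$ is $N\|\beta\|^2/(2\sigma^2)$. Lemma \ref{lem:fano} gives $r_2^2\gtrsim\sigma^2s\log(ep/s)/N$.

Next, let all entries of $X$ be independent Rademacher variables, and let $X_\bi^1$ be the first coordinate of $X_\bi$. Let $Y_\bi=X_\bi^1\zeta_{i_1}$, where $\zeta_1,\dots,\zeta_n$ are i.i.d.\ functions of the first-order $V$-variables, with values $\pm\sigma/2$ and mean $\beta_1$. This is a model in $\calP(s)$ with $\beta=(\beta_1,0,\dots,0)^T$ and $\varepsilon_\bi=X_\bi^1(\zeta_{i_1}-\beta_1)$, so $|\varepsilon_\bi|\le\sigma$.

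Compare $\beta_1=\sigma/(4\sqrt n)$ with $\beta_1=0$. The divergence is at most $n(2\beta_1/\sigma)^2=1/4$, so the total variation distance is below $1/2$. Under one of the two models, any estimator of $\beta_1$ therefore errs by at least $\sigma/(8\sqrt n)$ with probability at least $1/4$. Hence $r_2\ge r_\infty\ge\sigma/(8\sqrt n)$. \qed

\subsection{Proof of Proposition \ref{prop:necessary}}
Let $H_i,W_\bi\sim N(0,I_p)$ and $\zeta_i\sim N(0,1)$ be independent. For (i), take
\[
X_\bi=H_{i_1}+W_\bi,\qquad Y_\bi=2H_{i_1}^T\beta+\sigma\zeta_{i_1}/2,\qquad\|\beta\|\le\sigma/2 .
\]
Condition (\ref{eq:var}) holds. The error $\varepsilon_\bi=(H_{i_1}-W_\bi)^T\beta+\sigma\zeta_{i_1}/2$ is independent of $X_\bi$ and has variance at most $\sigma^2$. Even if all $H_i$ are revealed, the divergence from $\beta$ to $0$ is at most $8n\|\beta\|^2/\sigma^2$. For (ii), take $X_\bi=H_{i_1}$ and $\varepsilon_\bi=\sigma\zeta_{i_1}$, for which the divergence is at most $n\|\beta\|^2/(2\sigma^2)$. In both cases, apply Lemma \ref{lem:fano}. \qed

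\subsection{Proof of Theorem \ref{thm:band}}
Put $\delta=\beta-\hat\beta$ and $r^2=1/n+s\log(p)/N$. Then
\[
\tilde\beta-\beta=N_*^{-1}Z_*^T\varepsilon_*+(N_*^{-1}Z_*^TX_*-I)\delta .
\]
By Theorem \ref{thm:exist}, both subarrays have $A\le A_0$ with probability at least $1-Ce^{-n/2}$. Since $\delta$ is independent of $X_*$, we have $\E[\|X_*\delta\|^2\mid\delta]\le\kappa^2N_*\|\delta\|^2$. We combine this with Theorem \ref{thm:oracle}(ii), (\ref{eq:omega}), and Markov's inequality. Outside a further event of probability $\alpha$,
\[
\|\delta\|\lesssim\frac{\sigma r}{\sqrt\alpha},\qquad\frac{\|X_*\delta\|}{\sqrt{N_*}}\lesssim\frac{\|\delta\|}{\sqrt\alpha},\qquad\|Z_*^T\varepsilon_*\|_\calS\lesssim\sigma\sqrt{\frac{N_*}{\alpha}} .
\]
For each $j$, the support of $\delta$ together with $j$ has at most $2s+1$ elements. It is therefore covered by some $E$ with $d_E\lesssim Nr^2$. By (\ref{eq:Z2}), the $j$-th coordinate of $(N_*^{-1}Z_*^TX_*-I)\delta$ is at most $C\sigma r^2/\alpha$ in absolute value. This is the first claim.

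Taking $S=S'=\R^{\{j\}}$ shows that $\|x\|_\infty\lesssim\sqrt{\log p+N/n}\,\|x\|_\calS$. Hence
\[
\|N_*^{-1}Z_*^T\varepsilon_*\|_\infty\lesssim\frac{\sigma}{\sqrt\alpha}\sqrt{\frac{\log p}{N}+\frac1n},
\]
which gives the second claim and the upper bound on $r_\infty$.

For the lower bound, the proof of Theorem \ref{thm:minimax} gives $r_\infty\gtrsim\sigma/\sqrt n$. Lemma \ref{lem:fano} with $s=1$, applied to the i.i.d.\ Gaussian model, gives $r_\infty\gtrsim\sigma\sqrt{\log(p)/N}$. Finally, $\calP(s)$ contains the class of Lemma \ref{lem:CG} with $M_1=\sqrt2$ and $M_2=1$, after the covariates are multiplied by $2^{1/4}$ and the responses by $\sigma$. An estimator whose sup-norm error is at most $t$ with probability $9/10$ yields a $90\%$ interval for $\beta_1$ of length $2t$. Hence $r_\infty\gtrsim\sigma s\log(p)/N$. \qed

\subsection{Proof of Proposition \ref{prop:lasso}}
Here $QX=QW$. Let $k=s+\lceil m/\log p\rceil$, and let $\calT$ be the set of $k$-sparse vectors in the unit ball. Then $R=1$ and $w+\sqrt m\lesssim\sqrt{k\log p}$. Put $\xi=X^TQ\varepsilon/N$. Apply Theorem \ref{thm:max} to $QW$, and then Lemma \ref{lem:sym} conditionally on $U$. With probability at least $1-\alpha-2e^{-m}$,
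\[
h(\xi)\le C\sigma\sqrt{\frac{k\log p}{\alpha N}}\le\frac{\lambda\sqrt k}4 .
\]
Let $\delta=\hat\beta^\lambda-\beta$. Separating the $k$ largest coordinates of $\xi$ from the others gives $\xi^T\delta\le h(\xi)(\|\delta\|+\|\delta\|_1/\sqrt k)$. By optimality of $\hat\beta^\lambda$,
\[
\frac{\|QW\delta\|^2}N\le2\xi^T\delta+\lambda\big(2\sqrt s\|\delta\|-\|\delta\|_1\big)\le\frac\lambda2\big(5\sqrt k\|\delta\|-\|\delta\|_1\big).
\]
Thus $\|\delta\|_1\le5\sqrt k\|\delta\|$. Split $\delta$ into blocks $\delta_l$ of $k$ coordinates, in order of decreasing magnitude. Then $\sum_l\|\delta_l\|\le\|\delta\|+\|\delta\|_1/\sqrt k\le6\|\delta\|$.

Apply (\ref{eq:quad}) with $d=Ck\log p$ to all coordinate subspaces of dimension at most $2k$. By hypothesis, $d/N$ is small. With probability at least $1-2e^{-m}$, we get $|\theta^T(W^TQW/N-\Gamma)\bar\theta|\le1/144$ for all $\theta,\bar\theta\in\calT$. Hence $\|QW\delta\|^2/N\ge(1/2-36/144)\|\delta\|^2=\|\delta\|^2/4$. We conclude that $\|\delta\|\le10\lambda\sqrt k$. \qed

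\subsection{Proof of Theorem \ref{thm:poly}}
In the two-way subarray, the labels of the cell $(i,j)$ fall into three groups: those involving only $i$, only $j$, or both. The data are thus functions of independent row, column, and cell variables, and the $B$ blocks are independent. The hypothesis gives $B\lesssim\Lambda^3$, $n_0\gtrsim n/\Lambda^3$, and $2s\le n_0$.

\underline{Step 1}. We analyze one query. Its inputs $(T,b)$ depend only on earlier blocks, so we treat them as fixed. Put $\delta=\beta-b$, which is $2s$-sparse.

Let $Z^\circ$ consist of the columns of $W\Gamma^{-1}$ indexed by $T$, where $\Gamma$ is computed on the block. Since $G=\E[X\mid\calG]$, the entries of $G$ have $\psi_2$-norm at most $\kappa$. The following statements hold with probability at least $1-Cn^{-2}$.
\begin{itemize}
\item All entries of $Z^\circ$ and $G$ are at most $C\sqrt\Lambda$ in absolute value.
\item All entries of $(Z^\circ)^TG$, and of $(Z^\circ)^TW$ minus its conditional mean, are at most $Cn_0\Lambda$ in absolute value. This follows from the sub-Gaussian tail bound and Bernstein's inequality, given $\calG$.
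\item For all $I$, $\|Z_I^\circ\|_{op}\le C(\sqrt{n_0}+\sqrt{|T|}+\sqrt\Lambda)$, by (\ref{eq:opnorm}).
\end{itemize}
On this event, the query finds a solution of (\ref{eq:sdp}) with $a\le C\Lambda$.

Its output is $g=\delta_T+r+\xi$, where $\xi=n_0^{-2}Z^T\varepsilon$ and
\begin{equation}\label{eq:bias}
\|r\|_\infty\le a\|\delta\|_1/n_0\le a\sqrt{2s}\,\|\delta\|/n_0 .
\end{equation}
Condition on $U$. Let $\varepsilon'$ be the conditional mean of $\varepsilon$ given the column $V$-variables, and let $\varepsilon''=\varepsilon-\varepsilon'$. The columns of $\varepsilon'$ are independent and centered. Given the column $V$-variables, so are the rows of $\varepsilon''$. Orthogonality and the last constraint in (\ref{eq:sdp}) give
\[
\E[\|\xi\|^2\mid U]\le a^2\sigma^2(n_0+|T|)/n_0^2 .
\]
Each column of $\varepsilon'$ contributes at most $a\sigma/n_0$ to $\xi_j$ in absolute value, and each row of $\varepsilon''$ at most $2a\sigma/n_0$. Applying Lemma \ref{lem:PZ} twice gives
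\begin{equation}\label{eq:anti}
\Prob\big(\sign(\delta_j)\,\xi_j\ge-6a\sigma/n_0\mid U\big)\ge1/256\qquad\text{for each }j\in T.
\end{equation}

\underline{Step 2}. We use Markov's inequality, (\ref{eq:anti}), the bound $(1-1/256)^q\le(pn)^{-3}$, and union bounds. With probability at least $1-C/\Lambda$, the following statements hold throughout the algorithm.
\begin{enumerate}
\item[(a)] Every query has $a\le C\Lambda$ and $\|\xi\|^2\le B\Lambda\,a^2\sigma^2(n_0+|T|)/n_0^2\lesssim\Lambda^6\sigma^2(n_0+|T|)/n_0^2$.
\item[(b)] In every halving round and for every $j\in T$, the event in (\ref{eq:anti}) occurs in at least one of the $q$ queries.
\end{enumerate}

\underline{Step 3}. On this event, consider one pass through the two steps of the algorithm. Put
\[
t=\frac{\Lambda\|\delta\|}{\sqrt{n_0}}+\frac{\Lambda^3\sigma}{n_0}.
\]
While $|T|>n_0$, (a) and (\ref{eq:bias}) give $\|r\|_\infty\lesssim t$ and $\|g\|\lesssim\sqrt{|T|}\,t$. At least $|T|/3$ coordinates are kept in each round, so a discarded coordinate $j$ satisfies
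\[
\max_l|g_j^{(l)}|^2\le\frac3{|T|}\sum_{l=1}^q\|g^{(l)}\|^2\lesssim\Lambda t^2 .
\]
By (b), $|\delta_j|\le\max_l|g_j^{(l)}|+Ct\lesssim\sqrt\Lambda\,t$. The final set $T$ therefore satisfies $\|\delta_{T^c}\|\lesssim\sqrt{s\Lambda}\,t$.

In the last query $|T|\le n_0$, so (a) and (\ref{eq:bias}) give $\|g-\delta_T\|\lesssim\Lambda\sqrt{s/n_0}\,\|\delta\|+\Lambda^3\sigma/\sqrt{n_0}$. Passing to a best $s$-sparse approximation at most doubles the distance to $\beta$. The updated vector $b^+$ thus satisfies
\[
\|b^+-\beta\|\lesssim\Lambda^{3/2}\sqrt{\frac s{n_0}}\,\|\delta\|+\frac{\Lambda^{7/2}\sigma}{\sqrt{n_0}}\lesssim\Lambda^3\sqrt{\frac sn}\,\|\delta\|+\frac{\Lambda^5\sigma}{\sqrt n}.
\]
For small $c_0$, the coefficient of $\|\delta\|$ is at most $1/2$. Iterating $\lceil\log_2n\rceil$ times from $b=0$ proves the theorem. \qed

\section{Technical Tools}

The Kahane--Khintchine, Sudakov--Fernique, symmetrization, and contraction inequalities used above can be found in \citet{LT1991}. Constants in this section are universal, except in Lemma \ref{lem:CG}.

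\begin{lemma}[Talagrand's comparison inequality]\label{lem:talagrand}
Let $W$ be a $\kappa$-sub-Gaussian matrix. Let $\calM$ be a bounded symmetric set of matrices with Gaussian width $w(\calM)=\E[\sup_{M\in\calM}\tr(M^T\Xi)]$, where $\Xi$ has i.i.d.\ $N(0,1)$ entries. For every $x\ge0$, with probability at least $1-2e^{-x^2}$,
\[
\sup_{M\in\calM}\tr(M^TW)\le C\kappa\Big(w(\calM)+x\sup_{M\in\calM}\|M\|_F\Big).
\]
In particular, for fixed subspaces $E\subset\R^p$ and $E'\subset\R^N$, with the same probability,
\begin{equation}\label{eq:opnorm}
\|P_{E'}WP_E\|_{op}\le C\kappa\big(\sqrt{\dim E}+\sqrt{\dim E'}+x\big).
\end{equation}
\end{lemma}

\begin{proof}
The first bound is the majorizing measure theorem in the form of Theorem 4.1 in \citet{LMPV2017}. For the second, let $\calM$ consist of the matrices $y\theta^T$ with unit vectors $y\in E'$ and $\theta\in E$. Its width is at most $\sqrt{\dim E}+\sqrt{\dim E'}$.
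\end{proof}

\begin{lemma}[Hanson--Wright inequality]\label{lem:HW}
Let $y\in\R^N$ have independent centered entries with $\psi_2$-norms at most $\kappa$, and let $Q$ be an orthogonal projection. For every $t>0$, with probability at least $1-2e^{-t}$, we have $|y^TQy-\E[y^TQy]|\le C\kappa^2(\sqrt{Nt}+t)$.
\end{lemma}

\begin{proof}
Use Theorem 1.1 in \citet{RV2013} with $\|Q\|_F^2\le N$ and $\|Q\|_{op}\le1$.
\end{proof}

\begin{lemma}\label{lem:PZ}
If $S$ is a finite sum of independent centered variables bounded by $b$ in absolute value, then $\Prob(S\ge-2b)\ge1/16$.
\end{lemma}

\begin{proof}
Let $v=\E[S^2]$. If $v\le b^2$, use Chebyshev's inequality. Otherwise $\E[S^4]\le3v^2+b^2v\le4v^2$, and H\"older's inequality gives $\E|S|\ge v^{3/2}/(\E[S^4])^{1/2}\ge\sqrt v/2$. Then $\sqrt v/4\le\E[S_+]\le\sqrt{v\,\Prob(S>0)}$.
\end{proof}

\begin{lemma}[Fano bound for sparse vectors]\label{lem:fano}
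Let $1\le s\le p/4$ and $\rho\in(0,\infty]$. Let $P_\beta$ be laws indexed by the $s$-sparse vectors with $\|\beta\|\le\rho$, and suppose that $\mathrm{KL}(P_\beta\,\|\,P_0)\le\nu\|\beta\|^2$. Then every estimator has squared error at least $c_0\min\{\rho^2,s\log(ep/s)/\nu\}$ with probability at least $1/4$ under some $P_\beta$. For $s=1$, the same holds for the sup-norm error.
\end{lemma}

\begin{proof}
By Lemma 4.10 in \citet{Massart2007}, there are $M\ge2$ binary vectors of weight $s$, with pairwise Hamming distances above $s/2$ and $\log M\gtrsim s\log(ep/s)$. Scale them to have squared norm $\min\{\rho^2,\log(M)/(100\nu)\}$, add the zero vector, and apply Theorem 2.5 in \citet{Tsybakov2009}.
\end{proof}

\begin{lemma}[Length of confidence intervals]\label{lem:CG}
Fix $M_1>1$, $M_2>0$, and $0\le\gamma<1/2$. Consider $N$ i.i.d.\ observations from an $s$-sparse linear model with $N(0,\Sigma)$ covariates and independent Gaussian errors. The eigenvalues of the unknown $\Sigma$ lie in $[1/M_1,M_1]$, and the error standard deviation is at most $M_2$. If $s\le c_0\min\{p^\gamma,N/\log p\}$, then every interval that covers $\beta_1$ with probability at least $9/10$ throughout this class has maximal expected length $\gtrsim N^{-1/2}+s\log(p)/N$. The constants depend on $M_1$, $M_2$, and $\gamma$.
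\end{lemma}

\begin{proof}
This is the lower bound in Theorem 1 of \citet{CaiGuo2017}.
\end{proof}

\end{document}
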